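\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[Theorem]{Assumption}

\begin{document}

\title[Sharp Limits of Output Regulation with a Floor Heater]{Sharp Limits of Robust Output Regulation for the Linearized Boussinesq Equations with a Floor Heater}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which signals can be tracked in a rectangular two-dimensional room governed by the linearized Boussinesq equations, when the control is a heat flux on the floor and the sensors lie inside the room. We compute the high-frequency asymptotics of the transfer function. Under an explicit nondegeneracy condition it decays exactly like $s^{-5/2}$ for velocity sensors and $s^{-7/2}$ for temperature sensors, so the attainable outputs form Sobolev spaces rather than Gevrey classes. With first order actuator and sensor dynamics, no control of finite mean power that keeps the state bounded can track a periodic velocity reference outside $H^{9/2}$ or a periodic temperature reference outside $H^{11/2}$. For nondegenerate square systems that are stabilizable, detectable and free of zeros at the harmonics, we design one error feedback controller that tracks all references of a given period in these spaces. Its stability and tracking survive all small changes of the physical parameters and of the steady state.
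\end{abstract}
\keywords{Robust output regulation, Boussinesq equations, trackable outputs, boundary layers}
\maketitle

\section{Introduction}

We consider output tracking in a ventilated two-dimensional room whose air obeys the linearized Boussinesq equations. The model is that of Huhtala, Paunonen and Hu \cite{HPH}, who designed a robust finite-dimensional controller achieving
\begin{equation}\label{goal}
\|y(t)-y_{ref}(t)\|\to0\qquad\text{as }t\to\infty
\end{equation}
for references with finitely many frequencies. We ask how far the class of references can be enlarged when the control is the heater on the floor. Our references are general $\tau$-periodic signals
\begin{equation}\label{ref}
y_{ref}(t)=\sum_{k\in\mathbb Z}\hat y(k)e^{i\omega_kt},\qquad \omega_k=2\pi k/\tau .
\end{equation}

Heat conduction suggests a pessimistic answer. It damps an oscillation of frequency $\omega$ by a factor $e^{-c\sqrt\omega}$ on the way to a remote sensor, so that even smooth references may be out of reach. Our main contribution is to show that the room behaves differently, and to find the exact threshold. The thin heated layer is buoyant, and through the pressure it instantly drives a weak potential flow in the whole room. This flow in turn displaces the steady temperature field. We prove the following.
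\begin{enumerate}[(a)]
\item The transfer function from the heat flux to an interior sensor is $O(|s|^{-5/2})$ for velocity and $O(|s|^{-7/2})$ for temperature. The coefficients of these powers are explicit, and we characterize when they are nondegenerate (Theorem \ref{thm:hf}, Proposition \ref{prop:nondeg}). In the nondegenerate case, the outputs generated from rest by square integrable fluxes form exactly the Sobolev spaces of orders $5/2$ and $7/2$ (Theorem \ref{thm:exact}).
\item Let the actuator and sensor dynamics have total relative degree $d$. A periodic reference tracked with finite mean power and bounded state has its velocity components in $H^{5/2+d}$ and its temperature components in $H^{7/2+d}$. This holds for every controller and for any number and shape of heaters (Theorem \ref{thm:lower}).
\item For a nondegenerate square system satisfying the usual conditions on stabilizability, detectability and zeros, one error feedback controller tracks every $\tau$-periodic reference allowed by (b). It does so for all nearby Reynolds, Prandtl and Grashof numbers and steady states (Theorem \ref{thm:control}).
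\end{enumerate}
The controller in (c) is infinite-dimensional, and we prove \eqref{goal} without a rate.

The regulators for room models in \cite{HPH,HPH2} handle finitely many frequencies. Infinitely many are treated by repetitive control \cite{Hara} and by the abstract theory of \cite{HP,Pau17}. In that theory the admissible references depend on the growth of the inverse transfer function, which to our knowledge has not been determined for the Boussinesq equations. Its robustness is also conditional, since the perturbed closed loop is assumed to remain stable. Structural properties such as passivity can guarantee stability \cite{Pau19}, but a heater with a remote sensor is not passive. Our controller takes its diagonal internal model and Sylvester transformation from \cite{HP,Pau17}. The new points are that it reaches the exact threshold and that stability of the perturbed loop is proved.

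The description of trackable outputs of the heat equation was raised as a problem in \cite{BZ}. Sharp answers were obtained by the Laplace transform for the one-dimensional heat equation \cite{DL} and for Grushin equations \cite{LW}, and in both cases the outputs are Gevrey functions of order two in time. We use the same passage from transfer functions to trackable spaces, but our system has variable coefficients and does not separate. That buoyancy acts at a distance through the pressure is known from far-field asymptotics in the whole space \cite{BS}. The boundary layer below is the classical one of Stokes \cite{Stokes}, and the exponential weights are those of Agmon \cite{Agmon}.

Section \ref{sec:model} presents the model and proves (a). Section \ref{sec:ror} proves (b) and (c). Section \ref{sec:ex} applies the results to the room simulated in \cite{HPH}, and Section \ref{sec:concl} lists what remains open.

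Throughout, $\ip fg=\int f\cdot g$ is the \emph{bilinear} pairing over the room, or over the set shown as a subscript, and $\|\cdot\|$ is the $L^2$ or Euclidean norm. Powers of $s$ are principal branches. The space $H^\sigma_\tau$ consists of the $\tau$-periodic functions with $\sum(1+|k|)^{2\sigma}\|\hat y(k)\|^2<\infty$. Constants in $\lesssim$ and $O(\cdot)$, and the generic constants $c,c'>0$, are independent of $s$ and locally uniform in the parameters of the model.

\section{The Room Model}\label{sec:model}

Let $\Omega=(0,L_1)\times(0,L_2)$, with boundary $\Gamma$ and points $\xi=(\xi_1,\xi_2)$. The inlet $\Gamma_I$, the outlet $\Gamma_O$ and the heater $\Gamma_H$ are nonempty open segments of the left wall, the right wall and the floor $\{\xi_2=0\}$, respectively. Their closures contain no corner. We put $\Gamma_W=\Gamma\setminus(\Gamma_I\cup\Gamma_O)$.

\subsection{The Linearized Boussinesq Equations with a Floor Heater}
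Write $\nu=1/Re$, $\kappa=1/(Re\,Pr)$ and $\gamma=Gr/Re^2$, all positive. The deviations $v$ and $\theta$ of velocity and temperature from a steady state $(w,T)$ satisfy
\begin{subequations}\label{pde}
\begin{align}
&\dot v=\nu\Delta v-(w\cdot\nabla)v-(v\cdot\nabla)w-\nabla\mathsf p+\gamma\theta\hat e_2,\qquad\nabla\cdot v=0,\\
&\dot\theta=\kappa\Delta\theta-w\cdot\nabla\theta-v\cdot\nabla T,\\
&(\mathcal Tn+\alpha_vv)|_{\Gamma_I}=0,\qquad \mathcal Tn|_{\Gamma_O}=0,\qquad v|_{\Gamma_W}=0,\\
&(\kappa\partial_n\theta+\alpha_\theta\theta)|_{\Gamma_I}=0,\qquad\partial_n\theta|_{\Gamma_O}=0,\qquad\theta|_{\Gamma_W\setminus\Gamma_H}=0,\\
&\kappa\partial_n\theta|_{\Gamma_H}=u_H .
\end{align}
\end{subequations}
Here $\mathcal T=2\nu\mathcal Dv-\mathsf pI$, $\mathcal Dv$ is the symmetric gradient, $\alpha_v,\alpha_\theta\ge0$, and $u_H$ is the controlled heat flux. Define
\begin{align*}
H_v&=\{v\in H^1(\Omega)^2:\nabla\cdot v=0,\ v|_{\Gamma_W}=0\},\\
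H_\theta&=\{\theta\in H^1(\Omega):\theta|_{\Gamma_W\setminus\Gamma_H}=0\},\qquad H_b=H_v\times H_\theta,
\end{align*}
and let $X_v$ be the closure of $H_v$ in $L^2(\Omega)^2$. We fix an open set $\mathcal O\Subset\Omega$ that will contain the interior sensors.

\begin{assumption}\label{ass:ss}
The steady state satisfies $(w,T)\in H_b$ and $\nabla T\in L^\infty(\mathcal O)^2$.
\end{assumption}

\noindent This is assumed throughout. The first condition is that of \cite{HPH}. The second is automatic when the steady heat source $f_T$ is bounded. Indeed, the right side of $-\kappa\Delta T=f_T-w\cdot\nabla T$ lies in $L^q$ for $q<2$, so $\nabla T\in L^q_{loc}$ for all $q<\infty$. The right side is then in $L^3_{loc}$, and $T\in C^1(\Omega)$.

The observation $y_b$ has components $C_i(v,\theta)$, $i=1,\dots,p$, each of one of the following types. To each we attach an integer $n_i$ and a vector field $f_i$.
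\[
\begin{array}{llll}
\text{(V) interior velocity:}&C_i(v,\theta)=\ip{c_i}{v},&n_i=1,&f_i=c_i,\\
\text{(T) interior temperature:}&C_i(v,\theta)=\ip{c_i}{\theta},&n_i=2,&f_i=-c_i\nabla T,\\
\text{(O) outlet temperature:}&C_i(v,\theta)=\ip{c_i}{\theta}_{\Gamma_O},&n_i=1,&f_i=0.
\end{array}
\]
The weights $c_i$ are real and square integrable. For (V) and (T) they are supported in compact sets $K_i\subset\mathcal O$. Type (O) is included for the lower bounds only. We set
\[
r_i=n_i+\tfrac32 .
\]

\subsection{Abstract Formulation}
For $x=(v,\theta)$ and $\Psi=(\psi,\phi)$ in $H_b$, let
\begin{align*}
a_1(v,\psi)&=2\nu\ip{\mathcal Dv}{\mathcal D\psi}+\alpha_v\ip v\psi_{\Gamma_I}+\ip{(w\cdot\nabla)v+(v\cdot\nabla)w}{\psi},\\
a_2(\theta,\phi)&=\kappa\ip{\nabla\theta}{\nabla\phi}+\alpha_\theta\ip\theta\phi_{\Gamma_I}+\ip{w\cdot\nabla\theta}{\phi},\\
a_b(x,\Psi)&=a_1(v,\psi)+a_2(\theta,\phi)+\ip{v\cdot\nabla T}{\phi}-\gamma\ip{\theta}{\psi_2}.
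\end{align*}
The weak form of \eqref{pde} is $\ip{\dot x}\Psi+a_b(x,\Psi)=\ip{u_H}\phi_{\Gamma_H}$. Thus the transfer function $P_b(s):L^2(\Gamma_H)\to\mathbb C^p$ maps $b$ to $(C_ix)_i$, where
\begin{equation}\label{primal}
s\ip x\Psi+a_b(x,\Psi)=\ip b\phi_{\Gamma_H}\qquad\forall\Psi\in H_b .
\end{equation}

For $\operatorname{Re}s\ge0$ and $|s|\ge1$ put
\[
\eps=|s|^{-1/2},\qquad\|f\|_s^2=\eps^{-2}\|f\|^2+\|\nabla f\|^2 .
\]
H\"older's inequality with exponents $2,16,16/7$, the Gagliardo--Nirenberg inequality and the multiplicative trace inequality give
\begin{equation}\label{tri}
\int|F_1||F_2||F_3|\lesssim\eps^{7/8}\|F_1\|\,\|F_2\|_{H^1}\|F_3\|_s,\qquad\|f\|_{L^2(\Gamma)}\lesssim\eps^{1/2}\|f\|_s .
\end{equation}
The first estimate holds on any fixed rectangle. We will often use
\begin{equation}\label{sector}
|sA+B|\ge(|s|A+B)/\sqrt2\qquad(A,B\ge0,\ \operatorname{Re}s\ge0).
\end{equation}

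\begin{Lemma}\label{lem:coer}
There is $s_0$ such that $|s\ip x{\bar x}+a_b(x,\bar x)|\gtrsim\|x\|_s^2$ on $H_b$ whenever $\operatorname{Re}s\ge0$ and $|s|\ge s_0$. The same holds for $a_1$ on $H_v$ and $a_2$ on $H_\theta$. The corresponding variational problems and their transposes are uniquely solvable, and the $\|\cdot\|_s$-norm of the solution is bounded by a constant times the dual norm of the data.
\end{Lemma}
\begin{proof}
Apply \eqref{sector} and Korn's inequality to the symmetric terms. By \eqref{tri}, the other terms are $O(\eps^{7/8})\|x\|_s^2$. The Lax--Milgram theorem gives the rest.
\end{proof}

As in \cite{HPH}, the \emph{cascade system} adds a finite-dimensional actuator $u\mapsto u_b$ and sensor $y_b\mapsto y$. The flux is $u_H=\sum_{j=1}^mb_ju_{b,j}$ with real shapes $b_j\in L^2(\Gamma_H)$. We take the actuator and sensor to be stable and strictly proper, with transfer functions $p_a(s)I$ and $p_s(s)I$ such that $s^dp_a(s)p_s(s)\to1$ as $|s|\to\infty$. The example in \cite{HPH} has $p_a=p_s=1/(s+1)$ and $d=2$. A disturbance $u_d$ may enter the conditions on $\Gamma_I$ and $\Gamma_H$ through finitely many $L^2$ shapes. The cascade system reads
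\begin{equation}\label{cascade}
\dot x=Ax+Bu+B_du_d,\qquad y=Cx
\end{equation}
on $X=X_v\times L^2(\Omega)\times\mathbb C^{n_a+n_s}$. By \cite[Thm.~2.3]{HPH}, $A$ is given by a bounded form on $H=H_b\times\mathbb C^{n_a+n_s}$ satisfying a G\aa rding inequality. It therefore generates an analytic semigroup and has compact resolvent. The operators $B$ and $C$ are bounded, and $B_d$ maps into $H'$. We write
\[
P(s)=C(sI-A)^{-1}B,\qquad\sigma_i=r_i+d,\qquad\sigma=\max_i\sigma_i .
\]

The \emph{parameters} of the model are
\[
\varpi=(\nu,\kappa,\gamma,\alpha_v,\alpha_\theta,w,T,(c_i),(b_j)).
\]
We measure $w$ in $H^1$, $T$ in $H^1(\Omega)\cap W^{1,\infty}(\mathcal O)$, and $c_i,b_j$ in $L^2$. The geometry and the sets $K_i$ stay fixed. By \eqref{tri}, $A\in\mathcal L(H,H')$ depends continuously on $\varpi$.

\subsection{High-Frequency Behavior of the Transfer Function}
Let $h_i\in H^1(\Omega)$ be the weak solution of
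\begin{equation}\label{hdef}
\Delta h_i=\nabla\cdot f_i,\qquad h_i|_{\Gamma_I\cup\Gamma_O}=0,\qquad\partial_nh_i|_{\Gamma_W}=0 .
\end{equation}
Then $f_i-\nabla h_i$ is the orthogonal (Leray) projection of $f_i$ onto $X_v$, see \cite[Lemma 2.2]{NR}. Near the floor $h_i$ is harmonic, and it extends across the floor by even reflection. Define
\begin{equation}\label{gdef}
g_i=\Lambda\,\partial_1^2h_i|_{\Gamma_H},\qquad\Lambda=\frac{\gamma\kappa}{\sqrt\kappa+\sqrt\nu}.
\end{equation}

\begin{Theorem}\label{thm:hf}
For $\operatorname{Re}s\ge0$, $|s|$ large and all $b\in L^2(\Gamma_H)$,
\begin{equation}\label{upper}
|(P_b(s)b)_i|\lesssim|s|^{-r_i}\|b\|_{L^2(\Gamma_H)} .
\end{equation}
Moreover,
\begin{equation}\label{limit}
s^{r_i}(P_b(s)b)_i\to\ip{g_i}{b}_{\Gamma_H}\qquad\text{as }|s|\to\infty,\ \operatorname{Re}s\ge0 .
\end{equation}
The limit persists if $P_b$ is evaluated at parameters $\tilde\varpi$ that tend to $\varpi$ as $|s|\to\infty$.
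\end{Theorem}

We fix one sensor and drop the index $i$. Limits are taken along an arbitrary sequence $(s,\tilde\varpi)\to(\infty,\varpi)$, and we omit the tildes. Let $(\psi,\phi)\in H_b$ solve the normalized transposed problem
\begin{subequations}\label{adj}
\begin{align}
s\ip v\psi+a_1(v,\psi)&=-\ip{v\cdot\nabla T}\phi+s^nC(v,0)&&\forall v\in H_v,\label{adjv}\\
s\ip\theta\phi+a_2(\theta,\phi)&=\gamma\ip\theta{\psi_2}+s^nC(0,\theta)&&\forall\theta\in H_\theta,\label{adjt}
\end{align}
\end{subequations}
where $C=C_i$ in this subsection. Comparison with \eqref{primal} gives
\begin{equation}\label{dual}
s^n(P_b(s)b)_i=\ip b\phi_{\Gamma_H}.
\end{equation}
We must therefore find the trace of $\phi$ to order $s^{-3/2}$. The first lemma says that, away from the sensor, $\phi$ feels only nearby values of $\psi_2$.

\begin{Lemma}\label{lem:agmon}
Let $\Sigma\subset\overline\Omega$ have positive distance from the support of the sensor, and let $\rho=\exp(-\mu\operatorname{dist}(\cdot,\Sigma)/\eps)$. For every sufficiently small fixed $\mu>0$ and large $|s|$,
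\[
\|\rho\phi\|_s\lesssim\eps\|\rho\psi_2\|+e^{-c'/\eps}.
\]
\end{Lemma}
\begin{proof}
Take $\theta=\rho^2\bar\phi$ in \eqref{adjt}. Since $|\nabla\rho|\le\mu\rho/\eps$, the left side differs from $s\|\rho\phi\|^2+a_2(\rho\bar\phi,\rho\phi)$ by $O(\mu)\|\rho\phi\|_s^2$, where \eqref{tri} is used for the advection term. The right side is at most a constant times $(\eps\|\rho\psi_2\|+e^{-c'/\eps})\|\rho\phi\|_s$, because $\rho$ is exponentially small on the sensor. Now apply Lemma \ref{lem:coer}.
\end{proof}

\begin{Lemma}\label{lem:outer}
We have $\|\psi\|_s\lesssim\eps^{-1}$, and $\psi\rightharpoonup f-\nabla h$ weakly in $L^2(\Omega)^2$.
\end{Lemma}
\begin{proof}
Given the bound, $\psi$ is bounded in $X_v$, and it suffices to show that $\ip v\psi\to\ip vf$ for each fixed $v\in H_v$.

For type (V), Lemma \ref{lem:coer} gives $\|(\psi,\phi)\|_s\lesssim\eps^{-1}$. Dividing \eqref{adjv} by $s$ yields $\ip v\psi=\ip v{c_i}+O(\eps)$.

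For type (O), the trace estimate gives $\|\phi\|_s\lesssim\eps^{-3/2}$. Then \eqref{adjv} and \eqref{tri} give $\|\psi\|_s\lesssim\eps^{-5/8}$, so $\|\psi\|\to0$.

For type (T), we first have $\|(\psi,\phi)\|_s\lesssim\eps^{-3}$. Thus $\phi/s$ is bounded in $L^2$, and dividing \eqref{adjt} by $s^2$ shows that $\phi/s\rightharpoonup c_i$. Choose $\chi\in C_c^\infty(\mathcal O)$ equal to one near $K_i$. Lemma \ref{lem:agmon} with $\Sigma=\operatorname{supp}(1-\chi)$ gives
\[
\|(1-\chi)\phi\|_{H^1}\lesssim\eps^2\|\psi\|_s+1 .
\]
Split $\phi=\chi\phi+(1-\chi)\phi$ in \eqref{adjv}. Assumption \ref{ass:ss} and \eqref{tri} imply
\[
\|\psi\|_s\lesssim\eps\|\chi\phi\|+\eps^{7/8}(\eps^2\|\psi\|_s+1),
\]
and hence $\|\psi\|_s\lesssim\eps^{-1}$. Dividing \eqref{adjv} by $s$, we obtain
\[
\ip v\psi=-\ip{\chi v\cdot\nabla T}{\phi/s}+O(\eps)\to-\ip v{c_i\nabla T}.\qedhere
\]
\end{proof}

The limit of $\psi_2$ vanishes on the floor, so we need a finer description there. A \emph{box} is a rectangle $Q=J\times(0,l)\subset\Omega$ with $J$ open and $\overline{\Gamma_H}\subset J\times\{0\}$. We write $Q'\prec Q$ if $\overline{J'}\subset J$ and $l'<l$. Let $V(Q)$ be the space of divergence free fields in $H_0^1(Q)^2$, and put
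\[
\beta=(\nu/s)^{1/2},\qquad\delta=(\kappa/s)^{1/2}.
\]
Both numbers have modulus comparable to $\eps$ and argument in $[-\pi/4,\pi/4]$.

\begin{Lemma}\label{lem:layer}
Let $Q'\prec Q$. Suppose that $\psi^0\in H^1(Q)^2$ is divergence free, vanishes on the floor, has $\|\psi^0\|_s\lesssim\eps^{-1}$ on $Q$, and satisfies
\[
s\ip v{\psi^0}+\nu\ip{\nabla v}{\nabla\psi^0}=0\qquad\forall v\in V(Q).
\]
Then on $Q'$
\begin{align*}
\psi^0_1&=a(\xi_1)(1-e^{-\xi_2/\beta})+R,\\
\psi^0_2&=-a'(\xi_1)(\xi_2-\beta+\beta e^{-\xi_2/\beta})+O(\xi_2^{3/2}),
\end{align*}
where $R$ vanishes on the floor and $\|a\|_{H^j(J')}+\|\partial_1^jR\|_{H^1(Q')}\lesssim1$ for each $j\ge0$. Furthermore, $\psi^0+ae^{-\xi_2/\beta}\hat e_1$ is bounded in $H^1(Q')^2$.
\end{Lemma}
\begin{proof}
For each $j$ we shrink the box finitely many times without renaming it. The stream function $\Phi=\int_0^{\xi_2}\psi_1^0$ satisfies $\psi^0=(\partial_2\Phi,-\partial_1\Phi)$ and
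\begin{equation}\label{stream}
\Delta\Phi=\beta^2\Delta^2\Phi,\qquad\Phi=\partial_2\Phi=0\text{ on the floor}.
\end{equation}
By elliptic regularity it is smooth up to the floor, and $\Phi_j=\partial_1^j\Phi$ also solves \eqref{stream}. Test this equation with $\chi^4\bar\Phi_j$, where the cutoff $\chi$ vanishes near the other three sides. Since $\operatorname{Re}\beta^2\ge0$, \eqref{sector} and Young's inequality give
\[
\|\chi^2\nabla\Phi_j\|+\eps\|\chi^2\nabla^2\Phi_j\|\lesssim\|\Phi_j\|_{L^2(\operatorname{supp}\chi)}+\eps\|\nabla\Phi_j\|_{L^2(\operatorname{supp}\chi)} .
\]
Starting from the hypothesis for $j=0$, induction yields
\begin{equation}\label{tang}
\|\nabla\Phi_j\|+\eps\|\nabla^2\Phi_j\|\lesssim1\qquad(j\ge0).
\end{equation}

Let $E=\psi_1^0-\beta^2\partial_2^2\psi_1^0$. By \eqref{stream},
\[
\partial_2E=-\partial_1^2\Phi+\beta^2(2\partial_1^2\partial_2^2\Phi+\partial_1^4\Phi),
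\]
so each $\partial_2\partial_1^jE$ is bounded in $L^2$ by \eqref{tang}. If $\varrho(\xi_2)$ is an interior bump function with integral one, then $\int E\varrho\,d\xi_2=\int\psi_1^0(\varrho-\beta^2\varrho'')\,d\xi_2$ is bounded in each $H^j$. Poincar\'e's inequality now shows that each $\partial_1^jE$ is bounded in $H^1$. In particular $a=E(\cdot,0)$ is bounded in each $H^j$.

With this $a$, the remainder $R$ satisfies $R-\beta^2\partial_2^2R=E-a$. Both $R$ and $E-a$ vanish on the floor. Test with $-\partial_2(\chi^2\partial_2\bar R)$, where now $\chi=\chi(\xi_2)$ vanishes near the top. This gives
\[
\|\chi\partial_2R\|^2+\beta^2\|\chi\partial_2^2R\|^2=\ip{\chi^2\partial_2E}{\partial_2\bar R}-2\beta^2\ip{\chi\chi'\partial_2^2R}{\partial_2\bar R}.
\]
Hence $\|\chi\partial_2R\|\lesssim\|\partial_2E\|+\eps\|\partial_2R\|\lesssim1$ by \eqref{sector} and \eqref{tang}. The same argument applies to $\partial_1^jR$, whose $L^2$ norm is bounded by \eqref{tang}. This proves the bounds on $R$, and they imply $|\partial_1R|\lesssim\xi_2^{1/2}$. The remaining claims follow from $\psi_2^0=-\int_0^{\xi_2}\partial_1\psi_1^0$.
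\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hf}]
Fix boxes $Q_3\prec Q_2\prec Q_1$ with $\overline{Q_1}$ disjoint from $\overline{\mathcal O}$, the side walls and the ceiling.

\emph{Step 1: the velocity near the heater.} By Lemma \ref{lem:outer} and Lemma \ref{lem:agmon} with $\Sigma=\overline{Q_1}$, we have $\|\phi\|_{H^1(Q_1)}\lesssim1$. For $v\in V(Q_1)$, equation \eqref{adjv} becomes
\[
s\ip v\psi+\nu\ip{\nabla v}{\nabla\psi}=F(v):=\ip{(w\cdot\nabla)\psi}v-\ip{(v\cdot\nabla)w}\psi-\ip{v\cdot\nabla T}\phi .
\]
By \eqref{tri}, $|F(v)|\lesssim\eps^{-1/8}\|v\|_s$. Let $\psi^1\in V(Q_1)$ solve the same equation with this right side $F$. Then $\|\psi^1\|_s\lesssim\eps^{-1/8}$, and Lemma \ref{lem:layer} applies to $\psi-\psi^1$. On $Q_2$ we thus have $\psi=\ell+\psi^2$, where $\ell=-ae^{-\xi_2/\beta}\hat e_1$ and
\[
|\ell|+\xi_2|\nabla\ell|\lesssim1,\qquad\|\psi^2\|_{H^1(Q_2)}\lesssim\eps^{-1/8}.
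\]

We insert this decomposition into $F$. As $w$ vanishes on the floor, Hardy's inequality gives $\|w/\xi_2\|\lesssim1$. So $\ell$ contributes $O(\|v\|)=O(\eps\|v\|_s)$, and \eqref{tri} bounds the other terms. Therefore $|F(v)|\lesssim\eps^{3/4}\|v\|_s$ on $V(Q_2)$. Repeating the splitting on $Q_2$, we obtain new $a$, $R$ and $\psi^1$ such that on $Q_3$
\begin{equation}\label{expansion}
\begin{aligned}
\psi_1&=a(1-e^{-\xi_2/\beta})+R+\psi_1^1,\\
\psi_2&=-a'(\xi_2-\beta+\beta e^{-\xi_2/\beta})+O(\xi_2^{3/2})+\psi_2^1,\qquad\|\psi^1\|\lesssim\eps^{7/4}.
\end{aligned}
\end{equation}
Every subsequence has a further subsequence along which $a\to a_\infty$ in $C^1$ and $R\rightharpoonup R_\infty$ in $H^1$, with $R_\infty=0$ on the floor. Lemma \ref{lem:outer} gives $a_\infty+R_\infty=-\partial_1h$. Hence
\begin{equation}\label{alimit}
a\to-\partial_1h(\cdot,0)\quad\text{in }C^1(\overline{\Gamma_H}).
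\end{equation}

\emph{Step 2: the upper bound.} Use Lemma \ref{lem:agmon} with $\Sigma=\Gamma_H$ and $\mu\le1/(2\sqrt\kappa)$. The weight satisfies $\rho\le e^{-\mu\xi_2/\eps}$ and is exponentially small outside $Q_3$. Since $|\xi_2-\beta+\beta e^{-\xi_2/\beta}|\le2\xi_2$, \eqref{expansion} gives $\|\rho\psi_2\|\lesssim\eps^{3/2}$. Consequently
\begin{equation}\label{phibound}
\|\rho\phi\|_s\lesssim\eps^{5/2},\qquad\|\rho\phi\|\lesssim\eps^{7/2},\qquad\|\phi\|_{L^2(\Gamma_H)}\lesssim\eps^3 .
\end{equation}
With \eqref{dual}, this proves \eqref{upper}.

\emph{Step 3: the limit.} By \eqref{upper} and density, we may assume that $b\in C_c^\infty(\Gamma_H)$. In \eqref{adjt} take
\[
\theta=b(\xi_1)\chi(\xi_2)e^{-\xi_2/\delta},
\]
where $\chi=1$ near zero and $\theta$ vanishes outside $Q_3$. On the support of $\theta$ we have $\rho=e^{-\mu\xi_2/\eps}$, and the choice of $\mu$ gives
\[
|(s-\kappa\Delta)\theta|+\xi_2|\nabla\theta|\lesssim\rho .
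\]
Green's formula, Hardy's inequality for $w$ and \eqref{phibound} therefore yield
\[
\frac\kappa\delta\ip b\phi_{\Gamma_H}=\gamma\ip\theta{\psi_2}+O(\eps^{7/2}).
\]
In $\ip\theta{\psi_2}$, the two remainders of \eqref{expansion} contribute $O(\eps^{5/2})$ and $O(\eps^{1/2+7/4})$. For the main term we use
\[
\int_0^\infty e^{-t/\delta}(t-\beta+\beta e^{-t/\beta})\,dt=\frac{\delta^3}{\delta+\beta}.
\]
Since $\gamma\delta^4/(\kappa(\delta+\beta))=\Lambda s^{-3/2}$, we arrive at
\[
\ip b\phi_{\Gamma_H}=-\Lambda s^{-3/2}\ip b{a'}_{\Gamma_H}+O(\eps^{13/4}).
\]
Now \eqref{dual} and \eqref{alimit} give \eqref{limit}.
\end{proof}

\subsection{Nondegeneracy and Exactly Trackable Outputs}
Call the sensors \emph{nondegenerate} if $g_1,\dots,g_p$ are linearly independent. In that case the matrix
\begin{equation}\label{M}
M=\big(\ip{g_i}{b_j}_{\Gamma_H}\big)_{i,j=1}^p
\end{equation}
is invertible for an open dense set of shapes $(b_1,\dots,b_p)$, including $b_j=g_j$. The next result shows that nondegeneracy does not depend on the position or length of the heater.

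\begin{Proposition}\label{prop:nondeg}
Sensors of types (V) and (T) are nondegenerate if and only if no nontrivial combination $f=\sum\lambda_if_i$ satisfies $\ip f{\nabla q}=0$ for all harmonic polynomials $q$. In particular, they are nondegenerate if the sets $K_i$ are convex and pairwise disjoint and $\int f_i\ne0$ for each $i$.
\end{Proposition}
\begin{proof}
Let $h=\sum\lambda_ih_i$, and let $W$ be the unbounded component of $\mathbb R^2\setminus\bigcup K_i$. The set $W\cap\Omega$ is connected and contains a collar of $\Gamma$.

Suppose that $\sum\lambda_ig_i=0$. On $\Gamma_H$ the function $h$ has the Cauchy data of an affine function of $\xi_1$, so it equals that function on $W\cap\Omega$. It vanishes on both vents, and hence on $W\cap\Omega$. Thus $h$ is a compactly supported solution of $\Delta h=\nabla\cdot f$ in $\mathbb R^2$, which gives $\ip f{\nabla q}=-\ip h{\Delta q}=0$. If the $K_i$ are convex and disjoint, then $W$ is their whole complement. The argument then applies to each $K_i$ separately, and $q=\xi_1,\xi_2$ gives $\lambda_i\int f_i=0$.

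Conversely, suppose that all $\ip f{\nabla q}$ vanish. By its multipole expansion, the Newtonian potential of $\nabla\cdot f$ vanishes near infinity, and hence on $W$. It therefore solves \eqref{hdef} and equals $h$, so $\sum\lambda_ig_i=0$.
\end{proof}

Averages of a velocity component or of the temperature over disjoint closed rectangles are thus nondegenerate, provided that $\nabla T$ has nonzero mean over each temperature sensor.

For $0<t_1<\infty$, let $H^r_+(0,t_1)$ be the space of restrictions to $(0,t_1)$ of functions in $H^r(\mathbb R)$ that vanish for $t<0$.

\begin{Theorem}\label{thm:exact}
For zero initial state, $u_H\mapsto y_b$ is bounded from $L^2(0,t_1;L^2(\Gamma_H))$ to $\prod_iH_+^{r_i}(0,t_1)$. It is onto if the sensors are nondegenerate. If $m=p$ and $M$ is invertible, then $u_b\mapsto y_b$ is an isomorphism of $L^2(0,t_1)^p$ onto this space.
\end{Theorem}
\begin{proof}
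By Theorem \ref{thm:hf}, $\operatorname{diag}(s^{r_i})P_b(s)$ is bounded and holomorphic on a right half-plane. By the Paley--Wiener theorem it defines a causal operator, which is bounded in $L^2$ on $(0,t_1)$. The same theorem shows that the multiplier $s^{-r}$ is an isomorphism of $L^2(0,t_1)$ onto $H^r_+(0,t_1)$. This proves the first claim. Applied to the shapes $b_j$, the first multiplier becomes a matrix that tends to $M$. If $M$ is invertible, this matrix has a bounded holomorphic inverse on a smaller half-plane. This proves the last claim, and $b_j=g_j$ gives the second.
\end{proof}

\section{Robust Output Regulation}\label{sec:ror}

We turn to periodic references for the cascade system and define
\[
\mathcal R_\tau=H_\tau^{\sigma_1}\times\dots\times H_\tau^{\sigma_p}.
\]
A reference \eqref{ref} in $L^2_{loc}$ is \emph{trackable} if, for $u_d=0$, some initial state and some input $u$ produce a bounded state $x$, satisfy \eqref{goal}, and have finite mean power
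\[
\mathcal P(u)=\liminf_{n\to\infty}\frac1{n\tau}\int_0^{n\tau}\|u(t)\|^2\,dt .
\]
No restriction is placed on how $u$ is generated.

\begin{Theorem}\label{thm:lower}
For any number of heater shapes $b_j\in L^2(\Gamma_H)$, every trackable reference belongs to $\mathcal R_\tau$. More precisely, there are $c,s_1>0$, depending only on the cascade system, such that every input that tracks $y_{ref}$ with bounded state satisfies
\[
\mathcal P(u)\ge c\sum_{|\omega_k|\ge s_1}\sum_{i=1}^p|\omega_k|^{2\sigma_i}|\hat y_i(k)|^2 .
\]
\end{Theorem}
\begin{proof}
Let $u_n(k)=(n\tau)^{-1}\int_0^{n\tau}u(t)e^{-i\omega_kt}dt$, and define $x_n(k)$ likewise. Integrating \eqref{cascade} gives
\[
(i\omega_kI-A)x_n(k)=Bu_n(k)-\frac{x(n\tau)-x(0)}{n\tau}.
\]
For large $|\omega_k|$ the operator on the left is invertible. Since $x$ is bounded, \eqref{goal} implies
\begin{equation}\label{means}
\hat y(k)=\lim_{n\to\infty}P(i\omega_k)u_n(k).
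\end{equation}
Apply \eqref{upper}, sum over a finite set of such $k$, and use Bessel's inequality on $(0,n\tau)$. Then let $n\to\infty$ and enlarge the finite set.
\end{proof}

The bound also applies to the controller of \cite{HPH} when it acts through the heater. A unit sinusoid of high frequency $\omega$ in the $i$th output costs mean power at least of order $\omega^{2\sigma_i}$. We next show that all of $\mathcal R_\tau$ can be tracked robustly using only the error $e=y-y_{ref}$.

\medskip
\noindent\textbf{The Robust Output Regulation Problem on $\mathcal R_\tau$.} Find an error feedback controller with the following properties.
\begin{enumerate}[(I)]
\item The closed-loop semigroup is strongly stable.
\item For all $y_{ref}\in\mathcal R_\tau$, all $u_d\in H^\sigma_\tau$ and all initial states, the state is bounded, $\sup_n\|u\|_{L^2(n\tau,(n+1)\tau)}<\infty$, and \eqref{goal} holds.
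\item With the controller unchanged, (I) and (II) hold for every plant whose parameters $\tilde\varpi$ lie in some neighborhood of $\varpi$.
\end{enumerate}

\begin{assumption}\label{ass:reg}
The following hold.
\begin{enumerate}[(i)]
\item We have $m=p$, and the matrix $M$ in \eqref{M} is invertible.
\item There are bounded $K$ and $L$ such that $A+BK$ and $A+LC$ generate exponentially stable semigroups.
\item The matrix $C(i\omega_kI-A-BK)^{-1}B$ is invertible for every $k\in\mathbb Z$.
\end{enumerate}
\end{assumption}

\noindent Parts (ii) and (iii) are the conditions on stabilizability, detectability and transmission zeros used in \cite{HPH}. Since $C(sI-A-BK)^{-1}B=P(s)(I+O(1/s))$, part (i) and Theorem \ref{thm:hf} imply (iii) for all but finitely many $k$.

\medskip
\noindent\textbf{The Controller} consists of three parts.

\noindent\textbf{I The Error Filter.} Let $e_f$ be the output of the filter $F(s)=\operatorname{diag}((s+1)^{\sigma_i-\sigma})$ with input $e$. Each diagonal entry is $1$ or $1/(s+1)$. The filter gives all channels the same order $\sigma$.

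\noindent\textbf{II The Internal Model.} Put $N_k=F(i\omega_k)C(i\omega_kI-A-BK)^{-1}B$. For a gain $\eta>0$ and $z=(z_k)\in\ell^2(\mathbb Z;\mathbb C^p)$, let
\begin{subequations}\label{controller}
\begin{equation}
\dot z_k=i\omega_kz_k-\eta N_k^*e_f,\qquad u_z=\sum_kz_k .
\end{equation}

\noindent\textbf{III The Stabilizing Observer.} Let
\begin{equation}
\dot{\hat x}=A\hat x+Bu+L(C\hat x-e),\qquad u=K\hat x+u_z .
\end{equation}
\end{subequations}
The series for $u_z$ converges in $L^2_{loc}$ in time. For the free motion of $z$ this is Parseval's identity, and for the forced motion it follows from $\sum\|N_k\|<\infty$. In particular, the $L^2$ norm of $u_z$ over a period is bounded by a constant times the sum of the initial norm of $z$ and the $L^2$ norm of $e_f$ over that period.

\begin{Theorem}\label{thm:control}
Under Assumption \ref{ass:reg}, the controller \eqref{controller} solves the robust output regulation problem on $\mathcal R_\tau$ for every sufficiently small $\eta>0$. Consequently, a $\tau$-periodic reference is trackable if and only if it belongs to $\mathcal R_\tau$.
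\end{Theorem}
\begin{proof}
Tildes refer to the plant with parameters $\tilde\varpi$. Until Step 4 we take $y_{ref}=0$ and $u_d=0$.

\emph{Step 1: the stabilized plant.} The plant, the observer and the filter form a system
\[
\dot{\mathbf x}=\tilde{\mathbf A}\mathbf x+\mathbf Bu_z,\qquad e_f=\mathbf C\mathbf x,
\]
with bounded $\mathbf B$ and $\mathbf C$. For $\tilde\varpi=\varpi$, the generator $\mathbf A$ is similar to a block triangular operator with diagonal blocks $A+LC$, $A+BK$ and $-I$. It is therefore exponentially stable.

Equip its form domain $\mathbf H$ with the norm $\|\cdot\|_{\mathbf H}+|s|^{1/2}\|\cdot\|$. Then $(sI-\mathbf A)^{-1}:\mathbf H'\to\mathbf H$ is uniformly bounded on $\operatorname{Re}s\ge0$. This follows from the G\aa rding inequality for large $|s|$ and from stability for bounded $|s|$. Since $\tilde{\mathbf A}-\mathbf A$ is small in $\mathcal L(\mathbf H,\mathbf H')$, a Neumann series gives the same bound for $\tilde\varpi$ near $\varpi$. In particular, on the state space,
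\begin{equation}\label{res}
\|(sI-\tilde{\mathbf A})^{-1}\|\lesssim(1+|s|)^{-1}\qquad(\operatorname{Re}s\ge0),
\end{equation}
so these semigroups are uniformly exponentially stable.

Let $\tilde N(s)=\mathbf C(sI-\tilde{\mathbf A})^{-1}\mathbf B$ and $\tilde N_k=\tilde N(i\omega_k)$. At $\tilde\varpi=\varpi$ we have $\tilde N_k=N_k$. In the frequency domain the observer gives
\begin{equation}\label{uz}
u_z=u-K(sI-A-LC)^{-1}(Bu-Le).
\end{equation}
With $e=\tilde Pu$, this yields $\tilde N=F\tilde P(I+O(1/s))$. By Theorem \ref{thm:hf}, $s^\sigma\tilde N(s)\to M$ as $(s,\tilde\varpi)\to(\infty,\varpi)$. For the finitely many $k$ not covered by this limit we use continuity in $\tilde\varpi$ and Assumption \ref{ass:reg}(iii). On a smaller neighborhood of $\varpi$, all $\tilde N_k$ are thus invertible and
\begin{equation}\label{rel}
\sup_{k\in\mathbb Z}\|N_k\tilde N_k^{-1}-I\|\le\tfrac14 .
\end{equation}

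\emph{Step 2: a change of variables.} Define
\[
S=\operatorname{diag}(i\omega_kI),\qquad Gy=(N_k^*y)_k,\qquad\Pi z=\sum_k(i\omega_kI-\tilde{\mathbf A})^{-1}\mathbf Bz_k .
\]
The operator $G$ is bounded, and $\Pi$ is uniformly bounded by \eqref{res}. In terms of $\zeta=\mathbf x-\Pi z$, the closed loop is
\begin{equation}\label{loop}
\dot\zeta=\tilde{\mathbf A}\zeta+\eta\Pi Ge_f,\qquad\dot z=Sz-\eta Ge_f,\qquad e_f=\mathbf C\zeta+\sum_k\tilde N_kz_k .
\end{equation}
This is a direct calculation for finite sums, and it passes to the limit in the mild formulation. The generator of \eqref{loop} is a bounded perturbation of $\operatorname{diag}(\tilde{\mathbf A},S)$. It generates a strongly continuous semigroup and has compact resolvent.

\emph{Step 3: stability.} For $j\tau\le t<(j+1)\tau$ set
\[
q(t)=\sum_kN_kz_k(j\tau)e^{i\omega_kt},\qquad\tilde q(t)=\sum_k\tilde N_kz_k(j\tau)e^{i\omega_kt}.
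\]
Let $|\cdot|_n$ be the norm of $L^2(0,n\tau)$. The constant $c$ below is independent of $n$, $\eta$ and $\tilde\varpi$. Parseval's identity on each period and \eqref{rel} give $|q-\tilde q|_n\le\frac14|\tilde q|_n$. On each period, $\|z(t)-e^{(t-j\tau)S}z(j\tau)\|$ is at most $c\eta$ times the $L^2$ norm of $e_f$ over that period. Together with the stability of $\tilde{\mathbf A}$, this gives
\[
|G^*z-q|_n+|e_f-\mathbf C\zeta-\tilde q|_n\le c\eta|e_f|_n,\qquad|\mathbf C\zeta|_n\le c\|\zeta(0)\|+c\eta|e_f|_n .
\]
For small $\eta$ we conclude that $|G^*z-e_f|_n\le\frac12|e_f|_n+c\|\zeta(0)\|$. As $S$ is skew-adjoint,
\begin{align*}
\|z(n\tau)\|^2-\|z(0)\|^2&=-2\eta\operatorname{Re}\int_0^{n\tau}e_f\cdot\overline{G^*z}\,dt\\
&\le-\eta|e_f|_n^2+2c\eta\|\zeta(0)\|\,|e_f|_n .
\end{align*}
It follows that $e_f$ and $\tilde q$ belong to $L^2(0,\infty)$ and that $z$ is bounded. The first equation of \eqref{loop} then gives $\zeta(t)\to0$. Hence the closed-loop semigroup is bounded.

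Furthermore, $\tilde q\in L^2$ means that $\sum_{j,k}\|\tilde N_kz_k(j\tau)\|^2<\infty$. Each $\tilde N_k$ is invertible, so $z(j\tau)\rightharpoonup0$. Orbits of a bounded semigroup with compact resolvent are relatively compact. Thus the state tends to zero in norm along $j\tau$, and by boundedness also as $t\to\infty$. This proves (I) for all $\tilde\varpi$ in the neighborhood.

\emph{Step 4: tracking.} Let $y_{ref}\in\mathcal R_\tau$ and $u_d\in H^\sigma_\tau$. Since $\tilde N_k$ is invertible, there is a unique $z_k^\circ$ for which the input $u_z=z_k^\circ e^{i\omega_kt}$ cancels the steady response of $e_f$ to the $k$th harmonics of $y_{ref}$ and $u_d$. The response of $e$ then vanishes too, because $F(i\omega_k)$ is invertible. For large $|k|$ the corresponding plant input is
\[
\hat u(k)=\tilde P(i\omega_k)^{-1}\big(\hat y(k)-C(i\omega_kI-\tilde A)^{-1}B_d\hat u_d(k)\big).
\]
The disturbance transfer function is bounded for large $|k|$. Theorem \ref{thm:hf} and \eqref{uz} therefore give
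\[
\|z_k^\circ\|\lesssim\|\hat u(k)\|\lesssim\sum_i|k|^{\sigma_i}|\hat y_i(k)|+|k|^\sigma\|\hat u_d(k)\|,
\]
so $z^\circ\in\ell^2$. By the resolvent bounds of Step 1, the harmonics of $\mathbf x$ are $O(\|z_k^\circ\|/|k|+\|\hat y(k)\|+\|\hat u_d(k)\|)$ and hence summable. We obtain a periodic closed-loop solution with $e=0$. Every other solution differs from it by a solution of the unforced system, which tends to zero. As $C$ is bounded, $e(t)\to0$. The state and $e_f$ are bounded, so the $L^2$ norms of $u$ over the periods are bounded. This proves (II) and (III), and Theorem \ref{thm:lower} gives the final assertion.
\end{proof}

Robustness rests on \eqref{rel}. It holds because the parameters affect the coefficient in \eqref{limit} but not the exponent. A conduction factor $e^{-l\sqrt{i\omega/\kappa}}$ has no such property, since any change of $\kappa$ shifts its phase by an unbounded amount.

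\section{Output Tracking Examples for the Room Model}\label{sec:ex}

We use the room of \cite[Sec.~4]{HPH}. It is the unit square, with $\Gamma_H=(\frac38,\frac58)\times\{0\}$, smooth forcing and $p_a=p_s=1/(s+1)$. The system simulated there has three inputs, namely a stress and a heat flux at the inlet and the floor heater. Its three outputs are the mean temperature over $\Omega_\theta=[\frac18,\frac28]\times[\frac58,\frac68]$, the mean outlet temperature, and an interior mean of $v_1$. The heater limits this system even though inlet actuators are present.

\begin{Proposition}\label{prop:three}
Consider this three-input system at any steady state in $H_b$. For every $\tau>0$ and $0\le\varsigma<9/2$, some reference in $(H^\varsigma_\tau)^3$ is not trackable.
\end{Proposition}
\begin{proof}
Suppose that all these references are trackable. The derivation of \eqref{means} applies to the $3\times3$ transfer function $P$ of this system. Hence $P(i\omega_k)$ is invertible for large $|k|$, and Bessel's inequality shows that $P(i\omega_k)^{-1}\hat y(k)$ is square summable for every $y_{ref}\in(H^\varsigma_\tau)^3$. The uniform boundedness principle gives $\|P(i\omega_k)^{-1}\|\lesssim|k|^\varsigma$. The sensors are of types (T), (O) and (V), so by \eqref{upper} the heater column of $P(i\omega_k)$ is $O(|k|^{-9/2})$. Thus $\|P(i\omega_k)^{-1}\|\gtrsim|k|^{9/2}$, a contradiction.
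\end{proof}

The second example satisfies all of Assumption \ref{ass:reg} and shows that nondegeneracy cannot be dropped. Keep only one floor heater and the temperature sensor on $\Omega_\theta$. Let $T_*\in C_c^\infty(\Omega)$ equal $\xi_2$ near $\Omega_\theta$, and take
\[
w=0,\qquad T=\lambda T_*,\qquad\lambda\in\mathbb R .
\]
This is a steady state for the body force $-\gamma T\hat e_2$ and the heat source $-\kappa\Delta T$.

\begin{Proposition}
There are a shape $b\in C_c^\infty(\Gamma_H)$ and $\lambda_0>0$ with the following properties.
\begin{enumerate}[(i)]
\item If $0<|\lambda|<\lambda_0$, then Assumption \ref{ass:reg} holds for all periods $\tau$ outside a countable set. For these periods the trackable references are exactly those in $H_\tau^{11/2}$, and the controller \eqref{controller} tracks them robustly.
\item If $\lambda=0$, then every trackable reference satisfies $|\hat y(k)|\lesssim e^{-c\sqrt{|k|}}$. In particular, some $C^\infty$ references are not trackable.
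\end{enumerate}
\end{Proposition}
\begin{proof}
Here $\int f_1=-\lambda\hat e_2$. By Proposition \ref{prop:nondeg}, $g_1=\lambda g_*$ with a continuous function $g_*\not\equiv0$. Choose a nonzero bump $b\ge0$ supported where $g_*$ has a strict sign. Then $M\ne0$ for $\lambda\ne0$.

For $\lambda=0$ the system is triangular with exponentially stable diagonal blocks. The steady temperature produced by the flux $b$ is positive in $\Omega$ by the maximum principle, so $P(0)>0$. Stability and $P(0)>0$ persist for small $|\lambda|$, and we take $K=0$ and $L=0$. For such $\lambda\ne0$, the function $P$ is holomorphic near $i\mathbb R$ and is nonzero at high frequencies by Theorem \ref{thm:hf}. It has finitely many zeros on $i\mathbb R$, none at the origin, and they exclude only countably many periods. Theorem \ref{thm:control} proves (i).

For $\lambda=0$, equation \eqref{adjv} gives $\psi=0$. Lemma \ref{lem:agmon} and \eqref{dual} then yield $|P(i\omega)|\lesssim e^{-c'\sqrt{|\omega|}}$, and \eqref{means} proves (ii).
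\end{proof}

\section{Conclusion}\label{sec:concl}

We found how far output tracking by a floor heater can be extended in the linearized room model. For nondegenerate interior sensors the fluid has the fractional relative degree $5/2$ in velocity and $7/2$ in temperature. These degrees, increased by those of the actuator and sensor, give the least regularity that a periodic reference must have. Under Assumption \ref{ass:reg}, one robust controller reaches that regularity. In the second example, an arbitrarily weak stratification enlarges the trackable set from a class of Gevrey functions to all of $H^{11/2}_\tau$.

For the outlet sensor we proved only a necessary condition, and we do not claim that the exponent in Proposition \ref{prop:three} is sharp. The exact threshold for that three-input system and the corresponding questions for the nonlinear equations are not settled here.

\end{document}
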